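\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\HS{\mathrm{HS}}

\title{The critical noise moment for $L^2$ deconvolution,\\ and the exact minimax exponents below it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how many moments the noise must have for the classical $L^2$ rates of deconvolution to be minimax. The critical order is $\gamma/(2\delta)$ for the rate $n^{-2\delta/(2\delta+2\gamma+1)}$ and $b/(2a)$ for the rate $n^{-a/(a+b)}$. In the other doubly supersmooth cases it is zero if the variance dominates and infinite if the bias dominates. Below the critical order we compute the best possible exponent for square integrable noise. It is attained by a nonlinear estimator, under a symmetric noise whose characteristic function is arbitrarily close in ratio to a prescribed one.

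\medskip
\noindent\textbf{R\'esum\'e. Moment critique du bruit en d\'econvolution $L^2$.}
Nous d\'eterminons combien de moments du bruit garantissent l'optimalit\'e des vitesses classiques, ainsi que les exposants minimax en de\c{c}\`a de ce seuil.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

On estime la densit\'e de $X$ \`a partir d'un \'echantillon de $X+\varepsilon$. Le bruit, de loi connue, v\'erifie l'hypoth\`ese N1 et admet un moment d'ordre $p$. Posons $\theta=2p/(2p+1)$. Le th\'eor\`eme \ref{low} minore le risque int\'egr\'e sans autre hypoth\`ese : il faut remplacer $\gamma$ par $\min(\gamma,\theta(\gamma+\delta))$ si $r=s=0$, $b$ par $\min(b,\theta(a+b))$ si $r=s>0$, et $b$ par $\theta b$ si $0<r<s$. Dans les autres cas la vitesse classique est minimax. Le th\'eor\`eme \ref{up} montre que ces exposants sont atteints (pour $\gamma\ge1/2$ si $s=0$) et que les seuils sont toujours exacts.

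\section{Introduction}

We observe
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all the variables on the right are independent, the $X_i$ have an unknown density $g$, and the $\varepsilon_i$ have a known density $f$. We write $u^*(t)=\int e^{itx}u(x)dx$, $\star$ for convolution and $\|\cdot\|$ for the norm of $L^2(\R)$. Put
$$m(t)=(1+t^2)^{-\gamma/2}e^{-b|t|^s},\qquad w(t)=(1+t^2)^{\delta/2}e^{a|t|^r}.$$
Here either $s,b>0$, or $s=b=0$ and $\gamma>0$. Likewise either $r,a>0$, or $r=a=0$ and $\delta>1/2$. As in Lacour \cite{L}, $g$ lies in
$$\mathcal A=\Big\{g\text{ probability density}:\ \int|g^*|^2w^2\le L\Big\},$$
and the noise satisfies
\begin{description}
\item[N1.] $k_0m\le|f^*|\le k_1m$ on $\R$, for some $k_0,k_1>0$.
\end{description}
For $p>0$, let $\mathcal N_p$ be the set of densities that satisfy N1 and $\int|x|^pf<\infty$. We study the minimax MISE
$$R_n(f)=\inf_{\hat g}\sup_{g\in\mathcal A}\E\|\hat g-g\|^2 .$$

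Under N1, the rates of the Fourier estimators are computed for all $(r,s)$ in \cite{L}; see also \cite{CRT}. The classical lower bounds \cite{F91,F93,B,BT,LN} assume more than N1. They bound derivatives of $f^*$ or, for the logarithmic rates, the tails of $f$ (see also \cite{DM}). Moment conditions on $g$, for a noise whose transform has zeros, are studied in \cite{BG}.

This Note asks when the rates of \cite{L} are minimax for every noise in $\mathcal N_p$, and by how much they can be beaten otherwise. We find the critical order $p$ for all values of the parameters. We find the exact exponents below it whenever $f\in L^2$.

\section{Estimators and preliminary results}

\subsection{Estimators}

A kernel estimator has the form $n^{-1}\sum_iK(x-Y_i)$ with $K\in L^2$ deterministic. The choice $K^*=\1_{[-T,T]}/f^*$ gives the following bound \cite[Proposition 2.1]{L}.

\begin{proposition}\label{class}
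Under N1, $R_n(f)\le C\psi_n$, where
$$\psi_n=\inf_{T\ge1}\Big\{\frac1{w(T)^2}+\frac{T^{1-s}}{n\,m(T)^2}\Big\}.$$
\end{proposition}

The estimator of Section \ref{est} is nonlinear and goes through the frequency bands in increasing order. Since $g\ge0$, the bands already estimated reveal a set that carries most of the next ones. The convolution is then inverted on this set only.

We fix an auxiliary density. Let $d>p+1$ be an even integer. Let $q$ be the normalized convolution of $(1+x^2)^{-d/2}$ with an even Schwartz density whose transform is nonnegative and supported in $[-1,1]$. Then
$$q(x)\asymp(1+|x|)^{-d},\qquad q\star q\le Cq,\qquad q^*\ge0,\qquad \operatorname{supp}q^*\subset[-1,1].$$
We write $q_h(x)=q(x/h)/h$.

The set $\mathcal N_p$ always contains a symmetric density. If $s=0$, take the symmetrized gamma law $f^*=m$. If $s>0$, modify $m$ on $[-1,1]$ into a smooth, even, positive function. Its inverse transform is a Schwartz function; add a large multiple of $q$ and normalize.

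\subsection{Rates of convergence}

Set
$$\theta=\frac{2p}{2p+1},\qquad\gamma_p=\min\{\gamma,\theta(\gamma+\delta)\},\qquad b_p=\min\{b,\theta(a+b)\},$$
and
$$\beta(p)=\frac{2\delta}{2\delta+2\gamma_p+1}\ \text{ if }r=s=0,\qquad \beta(p)=\frac a{a+b_p}\ \text{ if }r=s>0 .$$
The classical exponent is $\beta(\infty)$. Table \ref{tab} compares the rates of \cite{L} with our results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline
&$\psi_n$&critical order $p_c$&fastest rate in $\mathcal N_p$\\
\hline
$r=s=0$&$n^{-2\delta/(2\delta+2\gamma+1)}$&$\gamma/(2\delta)$&$n^{-\beta(p)}$ (if $\gamma\ge1/2$)\\
$r=s>0$&$n^{-a/(a+b)}$&$b/(2a)$&$n^{-\beta(p)}$\\
$0<r<s$&$\exp[-2a(\frac{\ln n}{2b})^{r/s}]$&$\infty$&$\exp[-2a(\frac{\ln n}{2\theta b})^{r/s}]$\\
$r=0<s$&$(\ln n)^{-2\delta/s}$&$0$&$\psi_n$\\
$r>s$&see \cite{L}&$0$&$\psi_n$\\
\hline
\end{tabular}
\caption{Rates for the MISE. In the first three rows, exponents are given up to a factor $1+o(1)$.}\label{tab}
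\end{table}

\section{Results}

\begin{theorem}\label{low}
Let $p>0$ and $f\in\mathcal N_p$.
\begin{itemize}
\item If $p>p_c$, or if $r=s=0$ and $p=p_c$, then $R_n(f)\asymp\psi_n$.
\item If $r=s$, then $\liminf\ \ln R_n(f)/\ln n\ge-\beta(p)$.
\item If $0<r<s$, then $\liminf\ \ln R_n(f)/(\ln n)^{r/s}\ge-2a(2\theta b)^{-r/s}$.
\end{itemize}
\end{theorem}

The main result is the converse.

\begin{theorem}\label{up}
Let $0<p<p_c$, let $f_0\in\mathcal N_p$ be symmetric, and let $\eta_0>0$. There is a symmetric $f\in\mathcal N_p$ with
$$\sup_t|f^*(t)/f_0^*(t)-1|\le\eta_0,\qquad\int(1+|x|^p)|f-f_0|\le\eta_0,$$
and with the following property.
\begin{itemize}
\item If $r=s>0$, or if $r=s=0$ and $\gamma\ge1/2$, then $R_n(f)=n^{-\beta(p)+o(1)}$.
\item If $0<r<s$, then $\ln R_n(f)\sim-2a\,(\ln n/(2\theta b))^{r/s}$.
\item If $r=s=0$ and $\gamma<1/2$, then $R_n(f)\le n^{-2\delta/(2\delta+2\gamma'+1)+o(1)}$, where $\gamma'=p\gamma(2\delta+1)/(\gamma+p)<\gamma$.
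\end{itemize}
\end{theorem}

\begin{corollary}
The rate $\psi_n$ is minimax for every $f\in\mathcal N_p$ if $p>p_c$, and this fails if $p<p_c$. If $r=s$, with $\gamma\ge1/2$ when $s=0$, the limits of $-\ln R_n(f)/\ln n$ for $f\in\mathcal N_p$ form exactly the interval $[\beta(\infty),\beta(p)]$.
\end{corollary}

For the last assertion, apply the two theorems with every $p'\ge p$; the function $\beta$ is continuous.

As an example, let $f_0$ be standard normal, $r=2$ and $a=1/20$. Then $p_c=5$. There is a symmetric noise of finite variance, whose characteristic function is everywhere within one percent of $e^{-t^2/2}$, for which the minimax exponent is $5/49$ instead of $1/11$. For the Laplace law with $r=0$, $\delta=1$ and $p=1/2$, the exponent $2/7$ becomes $1/3$.

When $r=s$, no kernel estimator achieves any of this gain. Indeed, take $f_1\in\mathcal N_{p'}$ with $p'>p_c$. To a kernel $K$ used with $f$, associate $K_1^*=K^*f^*/f_1^*$ for $|t|>1$ and $K_1^*=1/f_1^*$ for $|t|\le1$. Under $f_1$, the bias of $K_1$ is no larger than that of $K$ under $f$. Its variance is at most $C$ times that of $K$ plus $C/n$, because $\sup_{|t|>1}|f^*|<1$. By Theorem \ref{low}, the maximal risk of $K$ is at least $c\psi_n$.

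The threshold has a simple meaning. A perturbation of $g$ with squared norm $\psi_n$ can be spread over a length $1/\psi_n$ and no further. The classical rate is minimax when the mass of $f$ beyond that length is at most of the order of $m$ at the cut-off frequency. Otherwise the tail of $f$ can carry many faint copies of the perturbation to places where observations are scarce.

We do not settle the exact exponent when $r=s=0$, $\gamma<1/2$ and $p<p_c$. Nor do we determine the lower order factors in Theorem \ref{up}, or those at $p=p_c$ when $r=s>0$.

\section{Proof of Theorem \ref{low}}

We use Assouad's lemma \cite[Theorem 2.12]{T} and split the $\chi^2$ distance at a large radius, as in \cite{F91,DM}. The sharp exponent comes from the base density, which contains a copy of the tail of the noise.

\begin{proposition}\label{ass}
Let $f\in\mathcal N_p$. If $T$ and $V$ are large enough, $\Delta V\ge1$ and $W\ge\max(2V,\Delta^{-2})$, then
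$$R_n(f)\ge c\min\Big\{\frac1V,\ \frac1{w(T+10\Delta)^2},\ \frac{\Delta}{n\,(m(T)^2W/V+W^{-2p})}\Big\}.$$
\end{proposition}

\begin{proof}
Let $\varphi$ be the Meyer scaling function. It is a real Schwartz function with orthonormal integer translates and spectrum in $[-4\pi/3,4\pi/3]$. The functions
$$u_k(x)=\sqrt{2\Delta}\,\varphi(\Delta x-k)\cos((T+5\Delta)x),\qquad1\le k\le\Delta V,$$
are orthonormal and have spectrum in $\{T\le|t|\le T+10\Delta\}$. Since $\Delta V\ge1$,
$$\sum_k|u_k|\le C\sqrt\Delta\,Vq_V,\qquad\int u_k^2/q_V\le CV .$$

Write $f=f_1+\pi_WP$, where $f_1=f\1_{[-W,W]}$, $P$ is a probability density and $\pi_W\le CW^{-p}$. For signs $\omega_k=\pm1$, put
$$g_0=\tfrac13(q_V+q_W+q_V\star P),\qquad g_\omega=g_0+\alpha\sum_k\omega_ku_k,\qquad\rho^2=\alpha^2\Delta V.$$
If $\rho^2\le c/V$, then $g_\omega$ is a density and $g_\omega\ge g_0/2$. We have $\int|g_0^*|^2w^2\le C/V$. Hence $g_\omega\in\mathcal A$ if also $\rho^2\le c\,w(T+10\Delta)^{-2}$.

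Since $f\star q_h\ge cq_h$ for $h\ge1$, we have $f\star g_\omega\ge c(q_W+q_V\star P)$. So the $\chi^2$ distance between the laws of $Y_1$ at two vertices that differ only in $\omega_k$ is at most $C\alpha^2$ times
$$\int_{|y|\le2W}\frac{(f\star u_k)^2}{q_W}+\pi_W^2\int\frac{(P\star u_k)^2}{P\star q_V}+\int_{|y|>2W}\frac{(f_1\star u_k)^2}{q_W}.$$
The first term is at most $CWm(T)^2$, by Plancherel's formula. The second is at most $\pi_W^2\int u_k^2/q_V\le CVW^{-2p}$, by the Cauchy--Schwarz inequality. Since $(f_1\star u_k)^2\le f_1\star u_k^2$, the third is at most
$$C\int_{|x|>W}u_k^2/q_W\le C_\ell W(\Delta W)^{-\ell}\quad\text{for every }\ell.$$
This is $O(W^{-2p})$, because $\Delta W\ge\sqrt W$. Assouad's lemma now gives $R_n(f)\ge c\rho^2$ as soon as $n\alpha^2(Wm(T)^2+VW^{-2p})\le c$.
\end{proof}

For large $U$, take
$$T=U-10\Delta,\qquad V=w(U)^2,\qquad W=\max\{2V,(V/m(T)^2)^{1/(2p+1)}\}.$$
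Then $m(T)^2W/V+W^{-2p}\le C\max\{m(T)^2,(m(T)^2/V)^\theta\}$.

If $r=0<s$, choose $\Delta=1$ and $U=(C\ln n)^{1/s}$ with $C$ large. This gives $R_n(f)\ge c(\ln n)^{-2\delta/s}$.

In all other cases $\Delta=U^{1-s}/20$ is admissible and $m(T)\asymp m(U)$. Therefore
\begin{equation}\label{lb}
R_n(f)\ge c\min\Big\{\frac1{w(U)^2},\ \frac{U^{1-s}}{n\max\{m(U)^2,(m(U)/w(U))^{2\theta}\}}\Big\}.
\end{equation}
Choose $U$ so that the two terms are equal.
\begin{itemize}
\item Under the assumptions of the first assertion, $w^{-2p}\le Cm$, that is, $(m/w)^\theta\le Cm$. Then \eqref{lb} gives $R_n(f)\ge c\psi_n$, and Proposition \ref{class} gives the reverse inequality.
\item If $r=s=0$, then $U^{2\delta+2\gamma_p+1}\asymp n$. If $r=s>0$, then $2(a+b_p)U^s\sim\ln n$. This proves the second assertion.
\item If $0<r<s$, then $2\theta bU^s\sim\ln n$, which proves the third.\qed
\end{itemize}

\section{Proof of Theorem \ref{up}}

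We add to $f_0$ small bumps at random distant points. Related ideas are random convolution in compressed sensing \cite{R}, the Hilbert--Schmidt proof of the uncertainty principle \cite{DS}, the expansion of random Cayley graphs \cite{AR}, and the use of polynomials of an operator to prove delocalization \cite{BL}. Here the bumps can be far fewer than the unknown coefficients, so a union bound over supports is not available. We allow some directions to be poorly observed, and we count them.

Throughout, $J$ is a large integer. We write $x\lesssim y$ if $x\le J^Cy$, where $C$ depends only on the fixed parameters.

\subsection{Inverting a random multiplier on a set}

Fix $\sigma>0$ and $C_0\ge1$. Suppose that the following are given.
\begin{itemize}
\item An integer $N\ge e^{\sigma J}$, and numbers $V\ge1$ and $W$ with $NVe^{\sigma J}\le W\le e^{C_0J}$.
\item Intervals $I\subset I'\subset[e^{-2},J^{C_0}]$, and a real function $\tilde\chi$, equal to $1$ on $I$ and to $0$ off $I'$, whose inverse transform is bounded in modulus by $J^{C_0}q$.
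\item A function $\Phi_0:I'\to[J^{-C_0},J^{C_0}]$ which is H\"older of order $\min(p,1)$ with constant $e^{C_0J}$.
\end{itemize}
Let $\xi_1,\dots,\xi_N$ be independent with density $q_W$. Let $\nu$ be their empirical measure and $\check\nu$ its reflection. Put
$$Z(t)=N^{-1/2}\sum_{i}e^{i\xi_it},\qquad\Theta=Z+\bar Z,\qquad\Phi=\Phi_0+\eta\Theta,\qquad\eta=J^{-D}.$$
Let $\mathcal H$ be the space of complex $L^2$ functions with spectrum in $I$. A function $H(t)$ acts on $L^2$ by $(Hu)^*=\tilde\chi Hu^*$.

\begin{proposition}\label{core}
Fix $D$ large enough in terms of $\sigma,C_0$ and $q$. For large $J$, the following holds with probability at least $1-e^{-J}$. For every Borel set $S$ with $|S|\le V$, there is a Hilbert--Schmidt operator $\Lambda$ on $L^2$ such that
\begin{align}
\|\Lambda\Phi u-u\|&\lesssim\|\1_{S^c}u\|&&\text{for all }u\in\mathcal H,\label{bias}\\
\|\Lambda\sqrt\mu\|_{\HS}^2&\lesssim1/N&&\text{for all bounded probability densities }\mu.\label{var}
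\end{align}
Here $\sqrt\mu$ denotes the operator of multiplication by $\sqrt\mu$.
\end{proposition}

\begin{proof}
\emph{Step 1: three probabilistic estimates.}
For $\alpha\in\mathbb Z^N$, let $|\alpha|=\sum|\alpha_i|$. Fix $\ell\ge0$ and numbers $|c_\alpha|\le1$. Let $\phi$ be a deterministic function with spectrum in $I'$, $\|\phi\|\lesssim1$ and $|\phi(x)|\le e^{CJ}|x|^{-\min(p,1)}$. We claim that for any fixed $C'$, each of the following fails with probability at most $e^{-C'J}$:
\begin{gather}
|\nu^*(t)-q_W^*(t)|\lesssim N^{-1/2}\quad\text{for }|t|\le e^{C_0J};\label{e1}\\
\sum_{i\ne i'}q(x-\xi_i+\xi_{i'})\lesssim1+N^2/W\quad\text{for all }x;\label{e2}\\
\Big|N^{-\ell/2}\sum_{|\alpha|=\ell}c_\alpha\phi(x-\alpha\cdot\xi)\Big|^2\lesssim\frac1W+N^{-\ell}\sum_{|\alpha|=\ell}|c_\alpha\phi(x-\alpha\cdot\xi)|^2\quad\text{for all }x.\label{e3}
\end{gather}
We may assume $\max|\xi_i|\le e^{CJ}$. All these functions are then Lipschitz with constant $e^{CJ}$. After enlarging $C$, the left sides of \eqref{e2} and \eqref{e3} are below $1/W$ for $|x|\ge e^{CJ}$. By a union bound on a grid, it suffices to treat a fixed $t$ or $x$.

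Estimate \eqref{e1} is Hoeffding's inequality. Since $q_W^*=0$ on $I'$, it implies $|Z|\lesssim1$ there.

For \eqref{e2}, recall that adapted variables $y_i\in[0,1]$ satisfy $\sum y_i\le2\sum\E(y_i|\mathcal F_{i-1})+z$ with probability at least $1-e^{-z}$, because $e^y\le1+2y$ on $[0,1]$. As $N\le W$, this first gives $\sup_x\sum_iq(x+\xi_i)\lesssim1$. Apply it again to the variables $\sum_{i'<i}q(x-\xi_i+\xi_{i'})$, truncated at the bound just obtained and normalized. Before normalization their conditional means are at most $CN/W$. The pairs $i'>i$ follow by changing $x$ to $-x$.

We prove \eqref{e3} by induction on $\ell$, the case $\ell=0$ being trivial. Group the terms according to the last index $i$ with $\alpha_i\ne0$. The sum becomes $\sum_i\Delta_i$, where
$$\Delta_i=\sum_{1\le|l|\le\ell}N^{-|l|/2}z_{i,l}(x-l\xi_i)$$
and $z_{i,l}$ is a sum of the same kind, of degree $\ell-|l|$, in $\xi_1,\dots,\xi_{i-1}$. The characteristic function of $l\xi_i$ vanishes on $I'$, so the $\Delta_i$ are martingale differences. Put
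$$Q=\sum_i|\Delta_i|^2+\sum_i\E(|\Delta_i|^2|\mathcal F_{i-1}).$$
Apply the induction hypothesis to all the $z_{i,l}$. The first sum is then $\lesssim$ the right side of \eqref{e3}. The second is $\lesssim1/W$, because $l\xi_i$ has density at most $C/W$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives, as in \cite{BeT},
$$\E\exp\Big(\lambda\operatorname{Re}\sum_i\Delta_i-\lambda^2Q/2\Big)\le1\qquad(\lambda\in\R),$$
and the same holds for the imaginary part. We always have $Q\le e^{CJ}$. Markov's inequality for $\lambda=\pm2^j$, $|j|\le CJ$, yields $|\sum\Delta_i|^2\lesssim Q+1/W$ with the required probability. This proves \eqref{e3}.

\medskip
\emph{Step 2: negligible operators.}
Fix an integer $k\ge\max(2,2C_0/\sigma)$, so that $N^{k/2}\ge W$. We say that $e^{i(\alpha\cdot\xi)t}$ has degree $|\alpha|$. Its coefficient in $Z^l\bar Z^{l'}$ lies in $[0,CN^{-|\alpha|/2}]$, since the other $l+l'-|\alpha|$ factors must cancel in pairs.

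Call a multiplier \emph{of higher order} if it is a linear combination, with coefficients $\lesssim1$, of the homogeneous parts of degree at least $2$ of
$$\Phi_0^{\,j}Z^l\bar Z^{l'},\qquad-1\le j\le k,\quad l+l'\le2k.$$
The inverse transforms $\phi_j$ of $\tilde\chi\Phi_0^{\,j}$ are admissible in \eqref{e3}; their decay follows from H\"older continuity. From now on we assume \eqref{e1}, \eqref{e2} and these finitely many instances of \eqref{e3}.

Put $\varrho=\sum_j|\phi_j|^2$. Then $|\varrho^*|\lesssim1$, and $\varrho^*$ is supported in $[-J^{C_0},J^{C_0}]$. The convolution kernel $z$ of a multiplier of higher order satisfies
\begin{equation}\label{ker}
|z|^2\lesssim\frac1W+\sum_{\ell=2}^{2k}(\nu+\check\nu)^{\star\ell}\star\varrho .
\end{equation}
For $G=\Phi_0^kZ^k$ only $\ell=k$ occurs. By Fourier inversion and \eqref{e1}, its kernel satisfies
\begin{equation}\label{flat}
\sup|z|^2\lesssim1/W+N^{-k/2}\lesssim1/W.
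\end{equation}

Let $0<R\le NV$. Call an operator \emph{negligible} if, for each fixed $D'$, it has norm at most $J^{-D'}$ on a closed subspace of codimension $\lesssim R/N$. Finite sums of negligible operators are negligible. So is any operator whose squared Hilbert--Schmidt norm is $\lesssim R/N$.

\smallskip
\emph{Claim. Let $|M|\le R$ and $|S|\le\min(R,V)$. If $H$ is $Z$, $\bar Z$ or of higher order, then $\1_MH\1_S$ is negligible.}
\smallskip

By \eqref{e1}, $|\nu^*|^2\lesssim\1_{\{|t|\le1/W\}}+1/N$ on the support of $\varrho^*$. Hence Plancherel's formula gives, for $2\le\ell\le2k$,
\begin{equation}\label{mix}
\int_M\int_S\big((\nu+\check\nu)^{\star\ell}\star\varrho\big)(y-x)\,dx\,dy\lesssim\frac{|M||S|}W+\frac{\sqrt{|M||S|}}N\lesssim\frac RN .
\end{equation}
The same holds with $q$ in place of $\varrho$. With \eqref{ker}, this proves the claim for multipliers of higher order.

Now let $Q=\1_MZ\1_S$; the case of $\bar Z$ follows by reflection. Expand $Q^\dagger Q$ as a sum over pairs $(i,i')$, and write it as $Q_1+Q_2$, where $Q_1$ collects the terms $i=i'$. On $S\times S$ the kernels satisfy
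\begin{align*}
|Q_1(x,x')|&\lesssim\frac1N\sum_i\int_Mq(y-x-\xi_i)\,q(y-x'-\xi_i)\,dy,\\
|Q_2(x,x')|&\lesssim\frac1N\sum_{i\ne i'}q(x-x'+\xi_i-\xi_{i'}).
\end{align*}
Both $\sup_{x'}|Q_1|$ and $\int|Q_1|dx'$ are $\lesssim\pi(x):=\int_M(\nu\star q)(y-x)dy$. Splitting $\nu$ into $q_W$ and $\nu-q_W$ gives $\pi\le CR/W+|\pi_1|$ with $\|\pi_1\|^2\lesssim R/N$. Thus
$$\|Q_1\|_{\HS}^2\lesssim\int_S\pi^2\lesssim VR^2/W^2+R/N\lesssim R/N.$$
If $N^2>W$, then \eqref{e2} gives $\|Q_2\|\lesssim VN/W\le e^{-\sigma J}$. If $N^2\le W$, it gives $|Q_2|\lesssim1/N$, whence $|Q_2(x,x')|^2\lesssim(\nu\star\check\nu\star q)(x-x')$. Then $\|Q_2\|_{\HS}^2\lesssim R/N$ by \eqref{mix}. In both cases $Q^\dagger Q$ is negligible, and hence so is $Q$. The claim is proved.

\medskip
\emph{Step 3: an uncertainty inequality.}
Let $|S|\le V$ and $|M|\le R\le NV$. We show that on a subspace of $\mathcal H$ of codimension $\lesssim R/N$,
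\begin{equation}\label{unc}
\|u\|\lesssim\|\1_{M^c}\Phi u\|+\|\1_{S^c}u\|.
\end{equation}
Let $\|u\|=1$ and $v=\Phi u$, and call the right side $\mathcal E$. For large $D$ we have $\eta|\Theta|\le\Phi_0/2$ on $I'$.

Suppose first that $R\le V$. Expanding $1/\Phi$ gives
$$\frac{\bar G}{\Phi}=\sum_{l=0}^k(-\eta)^l\,\Phi_0^{\,k-l-1}\bar Z^k\Theta^l+O(\eta^{k+1}J^{C_1}),$$
with $C_1$ independent of $D$. The degrees that occur in $\bar Z^k\Theta^l$ are at least $k-l$ and have the parity of $k-l$. So degree $0$ occurs only for $l=k$. Degree $1$ occurs only for $l=k-1$, where the power of $\Phi_0$ is zero. Therefore
$$\bar G/\Phi=(-\eta)^kc_0\Phi_0^{-1}+H+O(\eta^{k+1}J^{C_1}),$$
where $c_0\ge1$ is a constant and $H$ is a constant multiple of $\bar Z$ plus a multiplier of higher order.

Now $\langle u,Gv\rangle=\langle(\bar G/\Phi)v,v\rangle$. If $D>C_0+C_1+1$, the positive multiplier $\eta^kc_0\Phi_0^{-1}$ dominates the remainder. Since $|G|+|H|\lesssim1$, we obtain
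$$1\lesssim|\langle u,Gv\rangle|+|\langle Hv,v\rangle|\lesssim\mathcal E+\|\1_SG\1_Mv\|+\|\1_MH\1_Mv\|.$$
By \eqref{flat}, $\|\1_SG\1_M\|_{\HS}^2\lesssim VR/W\le R/N$. The operator $\1_MH\1_M$ is negligible by the claim. Taking $D'$ large gives \eqref{unc}.

Suppose next that $R>V$. The part of degree $1$ of $\bar Z^2\Theta$ is $c_1\bar Z$, with $c_1=2-1/N$. Put $G_1=Z-\Phi_0Z^2/(c_1\eta)$. In the product $\bar G_1\Phi$ the terms of degree $1$ cancel, so $\bar G_1\Phi=\eta+H_1$ with $H_1$ of higher order. Thus $\langle v,G_1u\rangle=\eta+\langle H_1u,u\rangle$. Since $|G_1|+|H_1|\lesssim1$,
$$1\lesssim\mathcal E+\|\1_MG_1\1_Su\|+\|\1_SH_1\1_Su\|.$$
Both operators are negligible by the claim, and \eqref{unc} follows again.

\medskip
\emph{Step 4: construction of $\Lambda$.}
First fix $\mu$. For $i\ge0$, let $R_i=2^{-i}NV$ and $M_i=\{\mu>1/R_i\}$, so that $|M_i|\le R_i$. Define
$$\Gamma_i:\mathcal H\to L^2\oplus L^2,\qquad\Gamma_iu=(\1_{M_i^c}\Phi u,\ \1_{S^c}u).$$
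Let $P_i$ be the spectral projection of $\Gamma_i^\dagger\Gamma_i$ on $[0,J^{-C})$, with $C$ large. By \eqref{unc}, $\operatorname{rank}P_i\lesssim R_i/N$. In particular $P_{i_1}=0$ for some $i_1=O(J)$.

Inverting $\Gamma_i^\dagger\Gamma_i$ on the kernel of $P_i$, we get operators $A_i$ with values in $\mathcal H$ such that $\|A_i\|\lesssim1$ and $A_i\Gamma_i=\mathrm{Id}-P_i$. By telescoping,
$$\mathrm{Id}=\sum_{i=0}^{i_1}P_0\cdots P_{i-1}A_i\Gamma_i\quad\text{on }\mathcal H.$$
Hence the operator
$$\Lambda y=\1_S\sum_{i=0}^{i_1}P_0\cdots P_{i-1}A_i(\1_{M_i^c}y,\,0)$$
satisfies \eqref{bias}.

The map $\1_S:\mathcal H\to L^2$ has squared Hilbert--Schmidt norm $|S||I|/(2\pi)\lesssim V$. So $\|\Lambda\|_{\HS}^2\lesssim V$, and the term $i=0$ of $\Lambda\sqrt\mu$ has squared Hilbert--Schmidt norm $\lesssim V/R_0=1/N$. For $i\ge1$, the $i$th term has rank $\lesssim R_i/N$ and squared operator norm $\lesssim1/R_i$. This proves \eqref{var} for the given $\mu$, with constants independent of $\mu$.

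Finally, the operators that satisfy \eqref{bias} and $\|\Lambda\|_{\HS}^2\lesssim V$, with these constants, form a convex and weakly compact set of Hilbert--Schmidt operators. The function $\|\Lambda\sqrt\mu\|_{\HS}^2$ is affine in $\mu$, and it is convex and weakly lower semicontinuous in $\Lambda$. By the minimax theorem \cite{KF}, $\min_\Lambda\sup_\mu=\sup_\mu\min_\Lambda$. So a single $\Lambda$ serves for all $\mu$.
\end{proof}

\subsection{The noise}

\emph{Bands.} If $s=0$, let $\kappa=1$, $\tau(t)=\ln|t|$ and $(A,B)=(\delta,\gamma)$. If $s>0$, let $\kappa=0$, $\tau(t)=|t|^s$ and $B=b$. In that case take $A=a$ if $r=s$, and any $A\in(0,b/(2p))$ if $r<s$. In every case $2pA<B$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Put
$$\chi_j=\chi(\tau-j),\qquad\tilde\chi_j=\chi_{j-1}+\chi_j+\chi_{j+1},\qquad h_j=e^{-\kappa j},$$
$$I_j=\{t>0:|\tau(t)-j|\le1\},\qquad I_j'=\{t>0:|\tau(t)-j|\le2\}.$$
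Let $4\le j\le J$. By integration by parts, the inverse transforms of $\chi_j\1_{t>0}$ and $\tilde\chi_j\1_{t>0}$ are $\lesssim q_{h_j}$ in modulus. Hence, for $C$ large, the even function $\zeta_j$ defined by
$$\zeta_j^*=\tilde\chi_j+J^Cq_{h_{j-2}}^*$$
is nonnegative. Moreover $\int(1+|x|^p)\zeta_j\lesssim1$, $\zeta_j^*=1$ on $I_j$, and $\zeta_j^*=0$ where $\tau\ge j+2$.

\medskip
\emph{Parameters.} Let
$$\Omega(c)=2A+(B-c)\max(2,\kappa/B),$$
and let $c_*$ solve $c=p\,\Omega(c)$. Then $0<c_*<B$. We have $c_*=\theta(A+B)$ if $2B\ge\kappa$, and $c_*=\gamma'$ otherwise.

Fix $c\in(c_*,B)$. Then fix $\sigma\in(0,\min(1,A,B-c))$ such that
\begin{equation}\label{budget}
p(\Omega(c)+2\sigma)+\sigma<c.
\end{equation}
For each large $J$, put $j_0=\lceil(c+\sigma)J/B\rceil$ and
$$V=e^{(2A+\kappa)J},\qquad W=e^{(\Omega(c)+2\sigma)J},\qquad N_j=\lceil e^{2Bj-2cJ}\rceil\quad(j_0<j\le J).$$
The maximum of $2A+\kappa-2c+(2B-\kappa)x$ over $c/B\le x\le1$ is $\Omega(c)$. Therefore
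\begin{equation}\label{adm}
N_j\ge e^{\sigma J},\qquad N_jVe^{\sigma J}\le W/h_j .
\end{equation}

\medskip
\emph{Bumps.} For each pair $(J,j)$, draw independently $N_j$ points with density $q_W$. Let $\nu$ be their empirical measure, and set
$$f_{J,j}=J^{-D}e^{-Bj}\sqrt{N_j}\ \zeta_j\star(\nu+\check\nu)\ \ge0 .$$
Call the draw \emph{good} if $\int|x|^pd\nu\le e^{\sigma J}W^p$, and if $|\nu^*(t)|\lesssim N_j^{-1/2}$ whenever $|t|\ge1$ and $\tau(t)\le j+2$. By Markov's inequality and \eqref{e1}, a draw is good except with probability $Ce^{-\sigma J}$.

For a good draw, $\int(1+|x|^p)f_{J,j}\lesssim e^{(\sigma-c)J}W^p$. This is exponentially small in $J$, by \eqref{budget}. Also $f_0^*>0$ by symmetry and N1, and $f_0^*\gtrsim e^{-Bj}$ on the support of $\zeta_j^*$. Using the mass bound for $|t|\le1$ and the bound on $\nu^*$ for $|t|\ge1$, we get
$$\sup|f_{J,j}^*/f_0^*|\le J^{-3}$$
if $D$ is large.

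We carry out this construction, with independent draws, for a sequence of parameters such that $\sigma/A\to0$ and $c-c_*\to0$. If $r<s$ we also let $A\to0$. Each member of the sequence has its own $D$ and uses all $J$ beyond its own threshold. Let
$$F=f_0+\sum f_{J,j},\qquad f=F\Big/\!\int F,$$
where the sum is over all draws. If the thresholds are large enough, then with probability at least $3/4$ all draws are good. In that case $\sum\sup|f_{J,j}^*/f_0^*|$ and $\sum\int(1+|x|^p)f_{J,j}$ are as small as we wish. So $f$ is symmetric, belongs to $\mathcal N_p$, and is as close to $f_0$ as required.

Now fix one draw and condition on all the others, assumed good. The function $\Phi_0=e^{Bj}(F-f_{J,j})^*$ is then deterministic. It lies between $J^{-C}$ and $J^C$ on $I_j'$. It is H\"older of order $\min(p,1)$ with constant $Ce^{Bj}$, since $F-f_{J,j}$ has a bounded moment of order $p$. These constants do not depend on $D$. On $I_j$,
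$$\Phi_j:=e^{Bj}F^*=\Phi_0+J^{-D}\Theta .$$
By \eqref{adm}, Proposition \ref{core} applies when lengths are measured in units of $h_j$. Its failure probabilities add up to less than $1/4$ if the thresholds are large. We fix a realization in which all draws are good and the proposition holds for each of them.

In the original units the conclusion reads as follows. Whenever $|S|\le Vh_j$, there is an operator $\Lambda_{j,S}$ such that
\begin{equation}\label{inv}
\|\Lambda_{j,S}\Phi_ju-u\|\lesssim\|\1_{S^c}u\|,\qquad\|\Lambda_{j,S}\sqrt\mu\|_{\HS}^2\lesssim\frac1{N_jh_j},
\end{equation}
for all $u$ with spectrum in $I_j$ and all bounded densities $\mu$.

\subsection{The estimator}\label{est}

Fix one member $(A,c,\sigma)$ of the sequence. Given $n$, let $J$ be the largest integer with $Ve^{2cJ}\le n$, so that
\begin{equation}\label{Jn}
J\sim\frac{\ln n}{2A+\kappa+2c}.
\end{equation}
Let $\Psi_j=1-\sum_{l>j}\chi_l$ and $g_j^*=\Psi_jg^*$. We construct estimators $\hat g_j$ such that, uniformly in $g$,
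\begin{equation}\label{ind}
\E\|\hat g_j-g_j\|^2\lesssim\frac{e^{2\sigma J}}{Vh_j}\qquad(j_0\le j\le J).
\end{equation}
We proceed in $O(1/\sigma)$ rounds, each of which uses a fresh subsample of size $n'\asymp n$. The number of rounds is bounded, so the powers of $J$ lost in each round are harmless.

For $j=j_0$, use the kernel estimator with $K^*=\Psi_{j_0}/f^*$. It is unbiased for $g_{j_0}$, and its variance is $\lesssim e^{2Bj_0}/(nh_{j_0})$. This gives \eqref{ind}.

Suppose that $\hat g_i$ satisfies \eqref{ind}. The next round treats all $j\le J$ with $i<j\le i+\sigma J$. Let $\phi_j^*=\chi_j\1_{t>0}$ and $u_j=g\star\phi_j$, so that $g_j-g_{j-1}=2\operatorname{Re}u_j$.

\medskip
\emph{Choice of the set.} Put $\bar g=g\star q_{h_i}=g_i\star q_{h_i}$ and $\tilde g=\hat g_i\star q_{h_i}$. Then $\|\tilde g-\bar g\|\le\|\hat g_i-g_i\|$. Divide $\R$ into cells of length $h_i$. Let $S$ be the union of the $\lfloor Vh_j/h_i\rfloor$ cells on which $\tilde g$ has the largest $L^2$ norm. Let $S_0$ be the union of the same number of cells on which $\bar g$ has the largest mass.

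The density $\bar g$ varies by at most a constant factor on each cell. Hence $\bar g\le C/(Vh_j)$ off $S_0$, and $\|\1_{S_0^c}\bar g\|^2\le C/(Vh_j)$. By the definition of $S$,
$$\|\1_{S^c}\bar g\|\le\|\1_{S_0^c}\bar g\|+2\|\tilde g-\bar g\|.$$

Since $g\ge0$, we have $|u_j|\lesssim g\star q_{h_j}\le C(h_i/h_j)\bar g$. Moreover, on any interval of length $h_i$, the mass of $q_{h_j}$ is at most $C$ times that of $q_{h_i}$. So on each cell the mass of $g\star q_{h_j}$ is at most $C$ times that of $\bar g$. Together these bounds give $\|\1_{S^c}u_j\|^2\lesssim(h_i/h_j)\|\1_{S^c}\bar g\|^2$. As $h_i/h_j\le e^{\sigma J}$,
\begin{equation}\label{b2}
\E\|\1_{S^c}u_j\|^2\lesssim\frac{h_i}{h_j}\Big(\frac1{Vh_j}+\frac{e^{2\sigma J}}{Vh_i}\Big)\lesssim\frac{e^{2\sigma J}}{Vh_j}.
\end{equation}

\medskip
\emph{Inversion.} Let $K_j=(\int F)\,e^{Bj}\phi_j$, so that $\|K_j\|_1\lesssim e^{Bj}$. With the fresh subsample, put
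$$\hat y=\frac1{n'}\sum_lK_j(\cdot-Y_l),\qquad\hat u_j=\Lambda_{j,S}\,\hat y,\qquad\hat g_j=\hat g_{j-1}+2\operatorname{Re}\hat u_j .$$
These are measurable, since $S$ takes countably many values. We have $\E\hat y=\Phi_ju_j$.

Let $\mu=|K_j|\star f\star g/\|K_j\|_1$, which is a bounded density. Apply the Cauchy--Schwarz inequality to the integral kernel of $\Lambda_{j,S}$, and then use \eqref{inv}. Conditionally on $S$,
$$\E\|\Lambda_{j,S}(\hat y-\E\hat y)\|^2\le\frac{\|K_j\|_1^2}{n'}\,\|\Lambda_{j,S}\sqrt\mu\|_{\HS}^2\lesssim\frac{e^{2Bj}}{nN_jh_j}\le\frac1{Vh_j}.$$
With \eqref{inv} and \eqref{b2}, this gives $\E\|\hat u_j-u_j\|^2\lesssim e^{2\sigma J}/(Vh_j)$. Summing over at most $J$ bands proves \eqref{ind}.

\medskip
\emph{Conclusion.} We have $Vh_J=e^{2AJ}$, and $\Psi_J=1$ where $\tau\le J$. Hence, for all large $n$,
$$R_n(f)\lesssim e^{-2(A-\sigma)J}+\sup_{\tau(t)\ge J}w(t)^{-2}.$$
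\begin{itemize}
\item If $r=s$, the last term is $\lesssim e^{-2AJ}$. By \eqref{Jn},
$$\limsup\frac{\ln R_n(f)}{\ln n}\le-\frac{2(A-\sigma)}{2A+\kappa+2c}.$$
Along the sequence of parameters, the right side tends to $-2A/(2A+\kappa+2c_*)$. This equals $-\beta(p)$ if $2B\ge\kappa$, and $-2\delta/(2\delta+2\gamma'+1)$ otherwise.
\item If $0<r<s$, the last term dominates, and $\ln R_n(f)\le-2aJ^{r/s}(1+o(1))$. We use \eqref{Jn} and the fact that $A+c\to\theta b$ along the sequence.
\end{itemize}
Theorem \ref{low} supplies the matching lower bounds.\qed

\begin{thebibliography}{99}
\bibitem{AR} N. Alon, Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994) 271--284.
\bibitem{BG} D. Belomestny, A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, Ann. Statist. 49 (2021) 615--649.
\bibitem{BeT} B. Bercu, A. Touati, Exponential inequalities for self-normalized martingales with applications, Ann. Appl. Probab. 18 (2008) 1848--1869.
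\bibitem{BL} S. Brooks, E. Lindenstrauss, Non-localization of eigenfunctions on large regular graphs, Israel J. Math. 193 (2013) 1--14.
\bibitem{B} C. Butucea, Deconvolution of supersmooth densities with smooth noise, Canad. J. Statist. 32 (2004) 181--192.
\bibitem{BT} C. Butucea, A. B. Tsybakov, Sharp optimality in density deconvolution with dominating bias I, II, Theory Probab. Appl. 52 (2008); arXiv:math/0409471.
\bibitem{CRT} F. Comte, Y. Rozenholc, M.-L. Taupin, Penalized contrast estimator for adaptive density deconvolution, Canad. J. Statist. 34 (2006) 431--452.
\bibitem{DM} J. Dedecker, B. Michel, Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension, J. Multivariate Anal. 122 (2013) 278--291.
\bibitem{DS} D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906--931.
\bibitem{F91} J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Ann. Statist. 19 (1991) 1257--1272.
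\bibitem{F93} J. Fan, Adaptively local one-dimensional subproblems with application to a deconvolution problem, Ann. Statist. 21 (1993) 600--610.
\bibitem{KF} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953) 42--47.
\bibitem{L} C. Lacour, Rates of convergence for nonparametric deconvolution, C. R. Math. Acad. Sci. Paris 342 (2006) 877--882; arXiv:math/0611692.
\bibitem{LN} K. Lounici, R. Nickl, Global uniform risk bounds for wavelet deconvolution estimators, Ann. Statist. 39 (2011) 201--231.
\bibitem{R} J. Romberg, Compressive sensing by random convolution, SIAM J. Imaging Sci. 2 (2009) 1098--1128.
\bibitem{T} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
\end{thebibliography}

\end{document}
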